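\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Number of Decision Functions of Markov Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

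\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor per parameter, how many decision
functions the Markov network classifiers with a given graph can represent. For
every graph and all finite ranges of the predictors, this number lies between
$(cN/d)^d$ and $(eN/d)^d$, where $N$ is the number of configurations of the
predictors, $d$ is the dimension of the space of discrimination functions and
$c>0$ is an absolute constant. The same bounds hold for every hierarchical
log-linear model. As applications we count the polynomial threshold functions
with any prescribed set of monomials, and we find the logarithm of the number
of decision functions of every Bayesian augmented naive Bayes structure up to
a constant factor.
\end{abstract}

\section{Introduction}

A generative classifier predicts a class from a model of the joint
distribution of the class and the predictors. Conditional independence
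assumptions keep such a model small, at the price of excluding some decision
functions. The number of decision functions that remain is a basic measure of
the expressive power of the model.

\citet{varando15} bounded this number from above for Bayesian network
classifiers. \citet{varando18} proved that the discrimination functions of the
classifiers that are Markov with respect to an undirected graph form a linear
space. If the space has dimension $d$ and the predictors have $N$
configurations, the bound of \citet{cover65} then allows at most $(eN/d)^d$
decision functions. For a general graph, the lower bounds that we know of come
from the Vapnik--Chervonenkis dimension \citep{nakamura05,li18} and give only
$2^d$.

Matching lower bounds have been found for one family of spaces, the
polynomials of bounded degree in binary variables. Degree one corresponds to
naive Bayes. In that case \citet{zuev89} found the leading term of the
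logarithm of the count, \citet{kks95} reduced the error to $O(d)$, and
\citet{xie26} obtained the asymptotics of the count itself. \citet{baldi19}
found the leading term for every fixed degree, and \citet{anthony26} for all
degrees. These proofs show that a random set of nearly $d$ evaluation vectors,
or a large subset of it, spans no other evaluation vector. This fails even for
naive Bayes with two $q$-valued predictors. There the vectors are the edges of
a complete bipartite graph, and $0.9d$ random edges span a positive fraction
of all the edges.

In this article we prove the lower bound $(cN/d)^d$, with a single constant
$c$ for all graphs and all ranges of the predictors. The proof bounds the
entropy of the sign of a Gaussian discrimination function. For polynomials of
bounded degree the works above are more precise in many ranges; the point here
is that nothing is assumed about the structure of the model.

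Section~\ref{sec:markov} describes Markov classifiers by sets of frequencies
in a finite abelian group. Section~\ref{sec:count} contains the proof. In
Section~\ref{sec:chow} we reduce the count to the construction of two
measures on the frequencies, in Sections~\ref{sec:rational}
and~\ref{sec:energy} we construct them, and in Section~\ref{sec:main} we
deduce the main result, Theorem~\ref{theo:main}. Section~\ref{sec:complexity}
applies it to Markov classifiers, Bayesian network classifiers and polynomial
threshold functions. Section~\ref{sec:conclusions} lists what remains open.

\section{Markov Classifiers and Their Frequencies}
\label{sec:markov}

Let $X_1,\dots,X_n$ be the predictors, where $X_i$ takes $q_i\ge2$ values, and
let $C\in\{-1,+1\}$ be the class. We label the values of $X_i$ by the cyclic
group $\Z_{q_i}$. The sample space $\X=\prod_i\Z_{q_i}$ is then an abelian
group of order $N=\prod_iq_i$. For $A\subseteq[n]$ let
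$\X_A=\prod_{i\in A}\Z_{q_i}$, and let $\F_A$ be the space of real functions
on $\X$ that depend only on the coordinates in $A$.

\begin{definition}
A generative classifier is a strictly positive distribution $\Pp$ on
$\X\times\{-1,+1\}$. Its discrimination function is
$f_{\Pp}(x)=\ln(\Pp(x,+1)/\Pp(x,-1))$ and its decision function is
$\sign(f_{\Pp})$. For an undirected graph $\G$ on $[n]$, it is $\G$-Markov if
any two non-adjacent predictors are independent given $C$ and the remaining
predictors.
\end{definition}

By Theorem~1 of \citet{varando18}, the discrimination functions of the
$\G$-Markov classifiers are exactly the elements of
\[
\F_\G=\sum_{A\text{ complete in }\G}\F_A .
\]
For a linear space $\F\subseteq\R^\X$ we write $\sign(\F)$ for the set of
functions $\sign(f)$ with $f\in\F$ nowhere zero. If $\F$ contains the
constants, resolving ties in favour of a fixed class gives the same set. If
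moreover $\dim\F=d$, then
\begin{equation}\label{eq:cover}
2^d\le|\sign(\F)|\le2\sum_{k=0}^{d-1}\binom{N-1}{k}
\le\Big(\frac{eN}{d}\Big)^d .
\end{equation}
The first inequality holds because the values of $f\in\F$ can be prescribed at
some $d$ points. The second is Cover's bound.

The characters of $\X$ are
$\chi_\alpha(x)=\exp(2\pi\mathrm{i}\sum_j\alpha_jx_j/q_j)$, indexed by the
frequencies $\alpha\in\X$. For $D=-D\subseteq\X$ let $\F(D)$ be the space of
real functions in the complex span of $\{\chi_\alpha:\alpha\in D\}$. Its
dimension is $|D|$. For a measure $\lambda$ on $\X$ we put
$\hat\lambda(z)=\sum_\alpha\lambda(\alpha)\chi_\alpha(z)$. This is real if
$\lambda$ is symmetric, that is, if $\lambda(-\alpha)=\lambda(\alpha)$.

\begin{definition}
The orbit of $\alpha$ is $\{u\alpha:u\in\Z,\ \gcd(u,N)=1\}$. A measure is
rational if it is constant on each orbit. A rational frequency set is a union
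of orbits that contains $0$ and generates $\X$.
\end{definition}

The orbit of an element of order $k$ consists of the $\varphi(k)$ generators
of the cyclic group it generates, where Euler's function satisfies
$\varphi(k)\ge\sqrt{k/2}$. Rational measures are symmetric, and their images
in quotients of $\X$ are rational. If $\chi_\alpha(z)$ has order $k$ and
$\alpha'$ is uniform on the orbit of $\alpha$, then $\chi_{\alpha'}(z)$ is
uniform on the primitive $k$th roots of unity.

\begin{example}\label{exp:hier}
Let $\mathcal K$ be a family of subsets of $[n]$ that contains the singletons
and is closed under taking subsets. The hierarchical log-linear space
$\sum_{A\in\mathcal K}\F_A$ equals $\F(D)$ for
$D=\{\alpha:\supp\alpha\in\mathcal K\}$. The support is constant on orbits, so
$D$ is a rational frequency set. Taking for $\mathcal K$ the complete sets of
$\G$ gives $\F_\G$.
\end{example}

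\section{Counting Decision Functions}
\label{sec:count}

Throughout this section $D$ is a rational frequency set, $\F=\F(D)$, and
\[
d=|D|,\qquad\delta=d/N,\qquad L=\ln(N/d).
\]
In all the lemmas we assume that $L$ exceeds a sufficiently large absolute
constant $L_0$. All implied constants are absolute.

Let $\tau$ be the uniform probability measure on $D$ and let $\rho=\hat\tau$.
We give $\R^\X$ the standard Euclidean norm. The orthogonal projection $\Pi$
onto $\F$ has entries $\Pi(x,y)=\delta\rho(x-y)$. By Parseval's identity,
\[
\sigma(z)=\delta\rho(z)^2
\]
is a probability measure on $\X$, and we write $\av{w}=\sum_z\sigma(z)w(z)$.
For every probability measure $\lambda$, orthogonality of characters gives
\begin{equation}\label{eq:conv}
\av{\hat\lambda}=d\,(\tau*\tau*\lambda)(0)=(\tau*\lambda)(D)\ge0 .
\end{equation}

\subsection{Smoothed Chow Operator}
\label{sec:chow}

\begin{definition}
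A pair $(\mu,\nu)$ of symmetric probability measures on $D$ is admissible if
$\mu+\nu\ge\tau/2$ and $|\hat\nu(z)|\le1-\sqrt\delta$ for all $z\ne0$. Its
defect is
\[
\mathcal E=\av{s}+\sum_{z\ne0}\sigma(z)\frac{s(z)^2}{1-|s(z)|},
\qquad\text{where } s=\hat\mu\hat\nu .
\]
\end{definition}

Fix an admissible pair. Let $g,h\in\R^\X$ be independent centered Gaussian
vectors with covariances $\hat\mu(x-y)$ and $\hat\nu(x-y)$. These matrices
have eigenvalues $N\mu(\alpha)$ and $N\nu(\alpha)$ on $\chi_\alpha$, so $g$
and $h$ lie in $\F$. Our random discrimination function is
\[
f=(g-h)/\sqrt2 .
\]
Each $f(x)$ is standard normal. The covariance of $f$ is $r(x-y)$, where
$r=(\hat\mu+\hat\nu)/2$, and its eigenvalues on $\F$ are at least
$1/(4\delta)$.

The vector $\Pi\sign(f)$ lists the parameters of \citet{chow61} of the
decision function, and it takes at most $|\sign(\F)|$ values. We compare it
with a smooth version. Put
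\[
\xi(t)=-\frac{\sign(t)}{(1+|t|/\delta)^{3}},\qquad\psi(t)=\sign(t)+\xi(t).
\]
Then $\psi$ is continuously differentiable, with
$\psi'(t)=3\delta^{-1}(1+|t|/\delta)^{-4}$. Applying $\psi$ coordinatewise,
define
\[
T:\F\to\F,\qquad T(v)=\Pi\psi(v)+\delta v .
\]
The derivative of $T$ is the symmetric operator
$J(v)=\Pi\diag(\psi'(v))\Pi+\delta I$ on $\F$. Since $J(v)\succeq\delta I$,
the map $T$ is injective. Lemma~\ref{lem:close} shows that $T(f)$ is close to
$\Pi\sign(f)$, and Lemma~\ref{lem:jac} that $T$ does not shrink volumes much.

\begin{lemma}\label{lem:close}
$\E\|T(f)-\Pi\sign(f)\|^2=O(\delta d)$.
\end{lemma}

\begin{proof}
The difference is $\Pi\xi(f)+\delta f$, and
$\E\|\delta f\|^2=\delta^2N=\delta d$. It remains to bound
$\E\|\Pi\xi(f)\|^2$.

Let $\Gamma(t)=\E\,\xi(U)\xi(U')$ for standard normal variables $U,U'$ with
correlation $t$. The Hermite expansion of $\xi$ shows that $\Gamma$ is a power
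series on $[-1,1]$ with nonnegative coefficients. We have
\[
\int\xi(u)\,du=0,\qquad\int|\xi(u)|\,du=\delta,\qquad
\int|u\,\xi(u)|\,du=\delta^2 .
\]
As $\xi$ is odd and $|\xi|\le1$, we get $\Gamma(0)=0$ and
$\Gamma(1)\le\delta$. The density $p_t(u,v)$ of $(U,U')$ satisfies
$\partial_tp_t=\partial_u\partial_vp_t$. Its covariance matrix has eigenvalues
$1\pm t$, so its third derivatives in $(u,v)$ are $O((1-|t|)^{-2})$. In the
integral $\Gamma'(t)=\iint\xi(u)\xi(v)\,\partial_u\partial_vp_t$ we may
subtract from $\partial_u\partial_vp_t$ its value at $u=0$. This gives
$|\Gamma'(t)|\le\delta^3\sup|\partial_u^2\partial_vp_t|$, and thus
\begin{equation}\label{eq:gamma}
|\Gamma'(t)|=O(\delta^2)\qquad\text{for }|t|\le1-\sqrt\delta/2 .
\end{equation}

Let $\tilde r=r-\rho/4$. By admissibility it is the transform of a nonnegative
measure of mass $3/4$. By the Schur product theorem, the matrix
$B(x,y)=\Gamma(\tilde r(x-y))$ is positive semidefinite. Now
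\begin{align*}
\E\|\Pi\xi(f)\|^2&=\sum_{x,y}\Pi(x,y)\Gamma(r(x-y))\\
&=\tr(\Pi B)+d\sum_z\rho(z)\big(\Gamma(r(z))-\Gamma(\tilde r(z))\big).
\end{align*}
By Equation~\eqref{eq:gamma}, $\tr(\Pi B)\le\tr B=N\Gamma(3/4)=O(\delta d)$.
The term $z=0$ contributes at most $d\,\Gamma(1)\le\delta d$. For $z\ne0$ both
$r(z)$ and $\tilde r(z)$ lie in the range of Equation~\eqref{eq:gamma}, so the
other terms contribute $O(d\delta^2\sum_z\rho(z)^2)=O(\delta d)$.
\end{proof}

The next proof uses the familiar fact that a matrix close to the identity in
Frobenius norm has few small eigenvalues \citep[compare][]{alon09}.

\begin{lemma}\label{lem:jac}
$\E\ln\det J(f)\ge-O(d)-4\mathcal E\,dL$.
\end{lemma}

\begin{proof}
Fix $M$ with $1\le M\le\delta^{-1/11}$, and put $t=M^2\delta$ and
$\theta=\sqrt{1-t^2}$. The density of a standard normal pair with correlation
$\theta$, relative to an independent pair, is
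\[
\Lambda(u,v)=\frac1t\exp\Big(\frac{u^2}{2}-\frac{(u-\theta v)^2}{2t^2}\Big)
=\sum_{k\ge0}\theta^k\mathsf H_k(u)\mathsf H_k(v).
\]
This is Mehler's formula, with $\mathsf H_k$ the orthonormal Hermite
polynomials. Define weights
\[
a_x=\Lambda(g(x),h(x))\,
\mathbf 1\big\{|g(x)|\le\sqrt{2\ln M},\ |f(x)|\le Mt\big\}.
\]
Under the law with density $\Lambda$, the variable $g(x)$ is standard normal
and $f(x)$ has variance $1-\theta\le t^2$. The Gaussian tail bound and
Chebyshev's inequality give $1-2/M\le\E a_x\le1$. Also
$0\le a_x\le M/t=1/(M\delta)$, so $\E a_x^2\le1/(M\delta)$. For $x\ne y$ we
drop the indicators and use the independence of $g$ and $h$. With $s=s(x-y)$,
\[
\E a_xa_y\le\sum_{k\ge0}\theta^{2k}s^k\le1+\theta^2s+\frac{s^2}{1-|s|}.
\]

Consider the operator $A=\Pi\diag(a)\Pi$ on $\F$. We have
$\E\tr A\ge d(1-2/M)$. Since $\sigma(0)=\delta$, $s(0)=1$ and $\av{s}\ge0$,
\[
\E\tr A^2=\sum_{x,y}\Pi(x,y)^2\,\E a_xa_y
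=d\sum_z\sigma(z)\,\E a_0a_z\le d\Big(\frac1M+1+\mathcal E\Big).
\]
Hence $\E\tr(A-I)^2\le d(5/M+\mathcal E)$, and the expected number of
eigenvalues of $A$ below $1/2$ is at most $4d(5/M+\mathcal E)$.

If $a_x\ne0$ then $|f(x)|\le M^3\delta$, and so
\[
\psi'(f(x))\ge\frac{3}{16M^{12}\delta}\ge\frac{a_x}{8M^{11}} .
\]
Therefore $J(f)\succeq A/(8M^{11})$, and the expected number of eigenvalues of
$J(f)$ below $1/(16M^{11})$ is also at most $4d(5/M+\mathcal E)$. Every
eigenvalue $\lambda$ of $J(f)$ is at least $\delta$, so
$-\ln(16\lambda)\le\int_0^L\mathbf 1\{16\lambda<e^{-w}\}\,dw$. Summing over
the eigenvalues and taking $M=e^{w/11}$, we obtain
\[
-\E\ln\det J(f)\le d\ln16+4d\int_0^L\big(5e^{-w/11}+\mathcal E\big)\,dw
\le223\,d+4\mathcal E\,dL .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
If there is an admissible pair with defect $\mathcal E$, then
\[
\ln|\sign(\F)|\ge(1-4\mathcal E)\,dL-O(d).
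\]
\end{lemma}

\begin{proof}
Let $\Ent$ denote differential entropy on the $d$-dimensional space $\F$. By a
change of variables and the bound on the covariance of $f$,
\[
\Ent(T(f))=\Ent(f)+\E\ln\det J(f)
\ge\frac d2\ln\frac{2\pi e}{4\delta}+\E\ln\det J(f).
\]
Conditioning on the discrete variable $\sign(f)$ lowers the entropy of $T(f)$
by at most $\ln|\sign(\F)|$. Given $\sign(f)$, the vector $T(f)$ is a
translate of $R=T(f)-\Pi\sign(f)$. Gaussian vectors maximize entropy for a
given second moment, so Lemma~\ref{lem:close} gives
\[
\Ent(T(f))\le\ln|\sign(\F)|+\Ent(R)
\le\ln|\sign(\F)|+\frac d2\ln\delta+O(d).
\]
Comparing the two bounds and applying Lemma~\ref{lem:jac} ends the proof.
\end{proof}

\subsection{Rational Measures}
\label{sec:rational}

It remains to find an admissible pair with defect $O(1/L)$. The first lemma of
this section will provide admissibility.

\begin{lemma}\label{lem:gap}
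There is a rational probability measure $\omega$ on $D$ such that
$|\hat\omega(z)|\le1-1/(24L)$ for all $z\ne0$.
\end{lemma}

\begin{proof}
Let $m=\lfloor2L\rfloor$, so that $2^m>2N/d$. Start with $H=\X$. As long as
$H$ has a proper subgroup $H'$ with $\tau(H\setminus H')<1/(4L)$, replace $H$
by $H'$. During the first $m$ steps we have $\tau(H)\ge1/2$ and hence
$[\X:H]\le2N/d<2^m$. Each step at least doubles the index, so the process
stops before step $m$. For the final $H$, we can therefore choose
$b_1,\dots,b_m\in D$, with repetitions allowed, that generate $\X$ together
with $H$. Let $\omega_0$ be the average of the uniform measures on their
orbits. Let $\omega$ be the average of $\tau$, $\omega_0$ and the point mass
at $0$.

For $z\ne0$ the subgroup $S=\{\alpha:\chi_\alpha(z)=1\}$ is proper. If $S$
does not contain $H$, then $\tau(H\setminus S)\ge1/(4L)$. Otherwise $S$ misses
the orbit of some $b_j$, and $\omega_0(\X\setminus S)\ge1/(2L)$. In both cases
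$\omega(\X\setminus S)\ge1/(12L)$. The primitive $k$th roots of unity add up
to $-1$, $0$ or $1$, and for $k\ge2$ their mean is at most $1/2$. Averaging
over each orbit gives $\hat\omega(z)\le1-1/(24L)$. The mass at $0$ gives
$\hat\omega(z)\ge-1/3$.
\end{proof}

For a subgroup $H$ let
$H^\perp=\{z:\chi_\alpha(z)=1\text{ for all }\alpha\in H\}$. For
$z\in H^\perp$ the value $\chi_\gamma(z)$ is well defined for $\gamma\in\X/H$,
and this identifies $H^\perp$ with the dual of $\X/H$. The next lemma says
that a rational measure which avoids small subgroups has a small transform
almost everywhere. Its proof is a sampling argument of the kind introduced by
Maurey.

\begin{lemma}\label{lem:conc}
Let $\lambda$ be a rational probability measure on $\X/H$ such that
$\lambda(S)\le12L^{-1}\ln|S|$ for every subgroup $S$ of $\X/H$. For $z$
uniform on $H^\perp$,
\[
\Pr\big(|\hat\lambda(z)|>L^{-1/4}\big)\le\exp(-L^{1/20}).
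\]
\end{lemma}

\begin{proof}
Call an element long if its order exceeds $\exp(L^{1/10})$, and short
otherwise. Let $\lambda_1$ and $\lambda_2$ be the restrictions of $\lambda$ to
the long and to the short elements. An element of order $k$ has mass at most
$1/\varphi(k)$. Hence
$\E\hat\lambda_1^2=\sum_\gamma\lambda_1(\gamma)^2\le\sqrt2\exp(-L^{1/10}/2)$,
and
\[
\Pr\big(|\hat\lambda_1|>L^{-1/4}/3\big)\le13\sqrt L\exp(-L^{1/10}/2).
\]

Let $m=\lceil L^{3/5}\rceil$ and sample $\gamma_1,\dots,\gamma_m$
independently from $\lambda$. Let $S_j$ be the subgroup generated by the short
elements among $\gamma_1,\dots,\gamma_{j-1}$. Then $\ln|S_j|\le mL^{1/10}$, so
$\gamma_j\in S_j$ with probability $O(L^{-3/10})$. Put
\[
Y(z)=\frac1m\sum_{j:\ \gamma_j\text{ short},\ \gamma_j\notin S_j}
\operatorname{Re}\chi_{\gamma_j}(z),
\]
and let $\bar Y(z)$ be its mean over the sample. For every $z$ we have
$|\hat\lambda_2(z)-\bar Y(z)|=O(L^{-3/10})\le L^{-1/4}/3$.

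Now fix the sample and let $z$ vary. If $\gamma_j\notin S_j$, then
$\chi_{\gamma_j}(z)$ has mean zero given the values $\chi_\gamma(z)$,
$\gamma\in S_j$. The summands of $mY$ are thus martingale differences bounded
by $1$, and Hoeffding's lemma gives $\E_ze^{tY}\le e^{t^2/(2m)}$ for all real
$t$. By Jensen's inequality the same bound holds for $\bar Y$. Therefore
\[
\Pr\big(|\bar Y|>L^{-1/4}/3\big)\le2\exp(-L^{1/10}/18).
\]
The two exceptional probabilities add up to less than $\exp(-L^{1/20})$.
\end{proof}

\subsection{Additive Energy}
\label{sec:energy}

By Equation~\eqref{eq:conv}, $d^3\av{\rho^2}$ is the additive energy of $D$,
that is, the number of solutions in $D$ of
$\alpha_1+\alpha_2=\alpha_3+\alpha_4$. When the energy is small, both measures
of our pair can be taken close to $\tau$. The next example shows what to do
when it is large.

\begin{example}\label{exp:two}
For naive Bayes with two $q$-valued predictors, $D$ is the union of the two
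axes of $\Z_q^2$, and $\av{\rho^2}\to1/4$ as $q\to\infty$. But if $\mu$ is
uniform on one axis and $\nu$ on the other, then $\hat\mu\hat\nu$ vanishes
outside $0$.
\end{example}

In general we will split $D$ along a subgroup. To find the subgroup we use
three known results about finite nonempty subsets of an abelian group. In each
of them $K\ge2$.
\begin{itemize}
\item[(A)] The Balog--Szemer\'edi--Gowers theorem
\citep[Section~2.5]{taovu06}. If $D$ has additive energy at least $|D|^3/K$,
then some $A\subseteq D$ has $|A|\ge K^{-O(1)}|D|$ and $|A+A|\le K^{O(1)}|A|$.
\item[(B)] The Pl\"unnecke--Ruzsa inequality \citep[Section~6.5]{taovu06}. If
$|A+A|\le K|A|$, then the iterated sumsets satisfy $|jA-kA|\le K^{j+k}|A|$.
\item[(C)] Theorem~1.1 of \citet{sanders12}. If $|A+A|\le K|A|$, then $2A-2A$
contains a proper symmetric coset progression $M$ of dimension $m=O(\ln^6K)$
with $|M|\ge\exp(-O(\ln^7K))|A|$. This means that, for a subgroup $G$, some
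elements $v_j$ and some integers $\ell_j\ge0$,
\[
M=G+\Big\{\sum_{j=1}^mk_jv_j:|k_j|\le\ell_j\Big\},\qquad
|M|=|G|\prod_{j=1}^m(2\ell_j+1).
\]
\end{itemize}
Rationality lets us replace the progression by a subgroup.

\begin{lemma}\label{lem:subgroup}
If $\av{\rho^2}>L^{-3}$, there is a subgroup $H_0$ of $\X$ with
\[
\ln[\X:H_0]\ge L/2\qquad\text{and}\qquad\tau(H_0)\ge\exp(-L^{1/30}).
\]
\end{lemma}

\begin{proof}
Take $A$ from (A) and then $M$ from (C), with $1\le m=O(\ln^6L)$. By (B), both
$|M|$ and $|A-M|$ are at most $L^{O(1)}|A|$. Since
$\sum_{a\in A-M}|A\cap(a+M)|=|A||M|$, there is an $a$ for which the set
$D'=D\cap(a+M)$ has mass
\[
\beta=\tau(D')\ge\exp(-O(\ln^7L)).
\]
Let $D''$ consist of the $\alpha\in D'$ such that at least a fraction
$\beta/2$ of the orbit of $\alpha$ lies in $D'$. The orbits partition $D$, so
$\tau(D'')\ge\beta/2$.

Put $\varepsilon=(\beta/24)^4$ and
\[
Z=\{z\in\X:|\chi_v(z)-1|\le\varepsilon\text{ for all }v\in M\}.
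\]
We bound $|Z|$ by the usual pigeonhole argument for Bohr sets. For each $j$,
divide the unit circle into at most $8m(2\ell_j+1)/\varepsilon$ arcs of length
at most $\varepsilon/(m(2\ell_j+1))$. Classify the $N/|G|$ elements $z$ of
$G^\perp$ by the arcs that contain $\chi_{v_1}(z),\dots,\chi_{v_m}(z)$.
Differences of elements in the same class belong to $Z$. Thus
\[
|Z|\ge\Big(\frac{\varepsilon}{8m}\Big)^m\frac{N}{|M|}
\ge\exp\big(L-O(\ln^{13}L)\big).
\]

We claim that, for each $z\in Z$, the value $\chi_\alpha(z)$ is the same for
all $\alpha\in D''$. Let $\alpha\in D''$ and let $k$ be the order of
$\chi_\alpha(z)$. At least a fraction $\beta/2$ of the primitive $k$th roots
of unity, including $\chi_\alpha(z)$, lie within distance $\varepsilon$ of
$\chi_a(z)$. If $k$ has $t$ distinct prime factors, inclusion--exclusion shows
that the number of primitive roots in this arc is at most
$\varepsilon\varphi(k)+2^t$. Moreover
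\[
\frac{2^t\sqrt k}{\varphi(k)}
\le\prod_{p\mid k,\ p\text{ prime}}\frac{2\sqrt p}{p-1}\le6,
\]
as only the primes $2,3,5$ give factors above $1$. So
$\beta/2\le\varepsilon+6/\sqrt k$, and
$k\le(24/\beta)^2=\varepsilon^{-1/2}$. Distinct roots of unity of order at
most $\varepsilon^{-1/2}$ are at distance at least $4\varepsilon$, so at most
one of them is within $\varepsilon$ of $\chi_a(z)$. This proves the claim.

It follows that $D''$ lies in one coset $\gamma$ of the subgroup
$S=\{\alpha:\chi_\alpha(z)=1\text{ for all }z\in Z\}$, whose index is at least
$|Z|$. Let $k'$ be the order of $\gamma$ in $\X/S$. By rationality
$\varphi(k')\beta/2\le1$, so $k'\le8/\beta^2$. The subgroup $H_0$ generated by
$S$ and $D''$ has mass at least $\beta/2$ and index at least $|Z|\beta^2/8$.
For large $L$ these bounds imply the statement.
\end{proof}

\begin{lemma}\label{lem:pair}
There are symmetric probability measures $\mu,\nu_0$ on $D$ with
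$\mu+\nu_0\ge\tau$ such that $s_0=\hat\mu\hat\nu_0$ satisfies
\[
\av{s_0}=O(1/L),\qquad\av{s_0^2}=O(1/L),\qquad
\sigma\{|s_0|>1/2\}=O(L^{-3}).
\]
\end{lemma}

\begin{proof}
If $\av{\rho^2}\le L^{-3}$, take $\mu=\nu_0=\tau$ and use Markov's inequality.
Otherwise let $H_0$ be given by Lemma~\ref{lem:subgroup}.

\emph{Choice of the subgroup.} Among the subgroups $H\supseteq H_0$ choose one
that maximizes
\[
\Psi(H)=\ln[\X:H]+\frac L8\,\tau(H)+L^{3/4}\ln\tau(H),
\]
and put $\kappa=\tau(H)\ge\exp(-L^{1/30})$. From $\Psi(H)\ge\Psi(H_0)$ we get
$\ln[\X:H]\ge L/4$. For every subgroup $S\supseteq H$, the inequality
$\Psi(S)\le\Psi(H)$ gives
\begin{equation}\label{eq:max}
\tau(S\setminus H)\le\frac8L\ln[S:H],\qquad
\tau(S)\le\kappa\,[S:H]^{L^{-3/4}} .
\end{equation}

\emph{Choice of the measures.} Since $D$ generates $\X$, there is a chain
$H=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_m=\X$ in which $G_j$ is
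generated by $G_{j-1}$ and some $b_j\in D$. Let $\lambda$ be the probability
measure that spreads mass $\ln[G_j:G_{j-1}]/\ln[\X:H]$ uniformly on the orbit
of $b_j$. If a subgroup $S\supseteq H$ contains $b_j$, then
$[S\cap G_j:S\cap G_{j-1}]=[G_j:G_{j-1}]$. The product of the left sides over
all $j$ is $[S:H]$, so $\lambda(S)\le4L^{-1}\ln[S:H]$.

Let $\mu$ be uniform on $D\cap H$, and let
\[
\nu_0=\tau|_{D\setminus H}+\kappa\lambda .
\]
Both are rational probability measures, and $\mu+\nu_0\ge\tau$. Write
$\bar\tau$ and $\bar\nu$ for the images of $\tau$ and $\nu_0$ in $\X/H$. By
Equation~\eqref{eq:max}, $\bar\nu$ satisfies the hypothesis of
Lemma~\ref{lem:conc}. In particular $\bar\nu(0)=0$.

Let $\gamma\ne0$ have order $k$ in $\X/H$. We apply the bounds above to the
cyclic group that it generates, whose $\varphi(k)$ generators have equal mass.
Using $k^t-1\le2t\sqrt k$ for $0\le t\le1/2$, we obtain
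\begin{equation}\label{eq:atoms}
\bar\tau(\gamma)\le\bar\nu(\gamma)\le\frac{12\ln k}{L\varphi(k)}=O(1/L),
\qquad
\bar\tau(\gamma)\le\kappa\,\frac{k^{L^{-3/4}}-1}{\varphi(k)}
\le3\kappa L^{-3/4}.
\end{equation}

\emph{Moments of $s_0$.} Let $j\ge1$ and let $\alpha,a,b$ be independent, with
laws $\tau$, $\mu^{*j}$ and $\nu_0^{*j}$. By Equation~\eqref{eq:conv},
$\av{s_0^j}=\Pr(\alpha+a+b\in D)$. The variable $a$ lies in $H$ and takes each
value with probability at most $1/(\kappa d)$. Given $\alpha$ and $b$, the
event thus has probability at most $\tau(\alpha+b+H)/\kappa$. From now on $\E$
denotes the average over $z\in H^\perp$, and on $H^\perp$ we write
\[
w=\hat\nu_0,\qquad
V=\rho-\kappa=\sum_{\gamma\ne0}\bar\tau(\gamma)\chi_\gamma .
\]
Orthogonality of characters on $\X/H$ gives
\begin{equation}\label{eq:moments}
0\le\av{s_0^j}\le\kappa^{-1}(\bar\tau*\bar\tau*\bar\nu^{*j})(0)
=\kappa^{-1}\E\big[(\kappa+V)^2w^j\big].
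\end{equation}
By Parseval's identity and Equation~\eqref{eq:atoms},
\[
\E w=0,\quad\E w^2=O(1/L),\quad\E[Vw]=O(1/L),\quad\E V^2\le3\kappa L^{-3/4}.
\]
Since $|V|,|w|\le1$, Lemma~\ref{lem:conc} yields
\[
\kappa^{-1}\E\big[V^2|w|\big]
\le\kappa^{-1}L^{-1/4}\,\E V^2+\kappa^{-1}\exp(-L^{1/20})=O(1/L).
\]
Equation~\eqref{eq:moments} with $j=1$ and $j=2$ now gives
\begin{align*}
\av{s_0}&\le2\,\E[Vw]+\kappa^{-1}\E\big[V^2|w|\big]=O(1/L),\\
\av{s_0^2}&\le2\kappa\,\E w^2+2\kappa^{-1}\E\big[V^2|w|\big]=O(1/L).
\end{align*}
Finally let $j$ be the least even integer above $L^{1/30}$, so that
$\kappa^{-1}\le e^j$. As $|\kappa+V|\le1$, Equation~\eqref{eq:moments} and
Lemma~\ref{lem:conc} give
\[
\sigma\{|s_0|>1/2\}\le2^j\av{s_0^j}
\le(2e)^j\big(L^{-j/4}+\exp(-L^{1/20})\big)=O(L^{-3}).\qedhere
\]
\end{proof}

\subsection{Rational Frequency Sets}
\label{sec:main}

We can now prove the main result, which has no restriction on $L$.

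\begin{theorem}\label{theo:main}
There is an absolute constant $c>0$ with the following property. For every
finite abelian group $\X$ of order $N$ and every rational frequency set
$D\subseteq\X$ with $d$ elements,
\[
\Big(\frac{cN}{d}\Big)^d\le|\sign(\F(D))|\le\Big(\frac{eN}{d}\Big)^d .
\]
\end{theorem}

\begin{proof}
The upper bound is Equation~\eqref{eq:cover}. The lower bound is trivial for
$L\le L_0$ once $c\le e^{-L_0}$, so let $L>L_0$. Take $\mu,\nu_0$ from
Lemma~\ref{lem:pair} and $\omega$ from Lemma~\ref{lem:gap}, and put
\[
\nu=(1-1/L)\,\nu_0+\omega/L .
\]
Then $\mu+\nu\ge\tau/2$, and $|\hat\nu(z)|\le1-1/(24L^2)\le1-\sqrt\delta$ for
$z\ne0$. So $(\mu,\nu)$ is admissible.

The function $s=\hat\mu\hat\nu$ satisfies $|s-s_0|\le2/L$, whence
$\av{s}=O(1/L)$. Where $|s_0|\le1/2$ we have $|s|\le3/4$ and
\[
\frac{s^2}{1-|s|}\le4s^2\le8s_0^2+\frac{32}{L^2}.
\]
At the other points $z\ne0$, whose total $\sigma$-mass is $O(L^{-3})$, the
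same quotient is at most $24L^2$. The defect is therefore $O(1/L)$, and
Lemma~\ref{lem:count} gives $\ln|\sign(\F(D))|\ge dL-O(d)$.
\end{proof}

\begin{remark}
The assumption that $D$ is a union of orbits cannot be dropped. For
$D=\{-1,0,1\}\subseteq\Z_q$, a function in $\F(D)$ is positive on an arc. There
are thus at most $q^2$ decision functions, while $(N/d)^d=q^3/27$.
\end{remark}

\section{Complexity of Generative Classifiers}
\label{sec:complexity}

\subsection{Markov Classifiers}

Theorem~\ref{theo:main} and Example~\ref{exp:hier} give the following count.

\begin{corollary}\label{cor:markov}
For every undirected graph $\G$ and all $q_1,\dots,q_n\ge2$, the number of
decision functions of $\G$-Markov classifiers satisfies
\[
\ln|\sign(\F_\G)|=d\ln\frac Nd+O(d),\qquad
d=\sum_{A\text{ complete in }\G}\ \prod_{i\in A}(q_i-1),
\]
with an absolute implied constant. The same holds for every hierarchical
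log-linear space, with the sum taken over $A\in\mathcal K$.
\end{corollary}

The logarithm of the bound in Corollary~2 of \citet{varando18} is therefore
asymptotically exact whenever $N/d\to\infty$. This condition is mild. If the
largest clique of $\G$ has $k<n$ nodes, a maximal family of disjoint
non-adjacent pairs has at least $(n-k)/2$ members. The support of a uniform
frequency contains each pair independently with probability at least $1/4$.
Hence $N/d\ge(4/3)^{(n-k)/2}$, and the relative error is $O(1/(n-k))$.

The count also limits how far parameters can be rounded. A scheme that stores
$b$ bits for each of the $d$ parameters represents at most $2^{bd}$ decision
functions. To represent even half of $\sign(\F_\G)$ it needs
$b\ge\log_2(N/d)-O(1)$.

\begin{example}
Let the predictors be binary and let $\G$ have $m$ edges and no triangles.
Then $d=1+n+m$, and the number of decision functions is
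$2^{dn-d\log_2d+O(d)}$. For any tree, and for a cycle of length $n\ge4$, this
is $2^{2n^2-2n\log_2n+O(n)}$. The Vapnik--Chervonenkis dimension alone gives a
lower bound of order $4^n$.
\end{example}

\begin{example}\label{exp:gap}
Cover's bound can be too large by a factor exponential in $d$. Consider naive
Bayes with $q_1=q^2$ and $q_2=q$, so that $d=q^2+q-1$ and $N/d\sim q$. The sign
of $g(x_1)+h(x_2)$ is determined by an ordering of the values of $h$ and one
cut for each $x_1$. There are thus at most $q!\,(q+1)^{q^2}$ decision
functions. The $d$th root of this number is $(1+o(1))N/d$, whereas that of
Cover's bound is $(e+o(1))N/d$.
\end{example}

\subsection{Application to Bayesian Network Classifiers}

Fix a directed acyclic graph on $[n]$ with parent sets $\pa(i)$. A Bayesian
augmented naive Bayes (BAN) classifier with this graph is a generative
classifier of the form $\Pp(x,y)=\Pp(y)\prod_i\Pp(x_i\mid x_{\pa(i)},y)$,
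where $y$ is the class. The graph has no $V$-structures if the parents of each
node are pairwise adjacent.

\begin{corollary}\label{cor:ban}
Let $B$ be the number of decision functions of the BAN classifiers with a
given graph. Put $p=1+\sum_i(q_i-1)|\X_{\pa(i)}|$ and $q=\min_iq_i$. Then
\[
\max\Big\{2,\frac{cN}{p}\Big\}^{p}\le B\le\Big(\frac{eN}{p}\Big)^{pq/(q-1)} .
\]
In particular $\ln B=\Theta(p\ln(2N/p))$. If there are no $V$-structures, then
$\ln B=p\ln(N/p)+O(p)$.
\end{corollary}

\begin{proof}
Let $D_i=\{\alpha:i\in\supp\alpha\subseteq\{i\}\cup\pa(i)\}$. These sets are
disjoint because the graph is acyclic. So $D=\{0\}\cup\bigcup_iD_i$ is a
rational frequency set with $p$ elements. Every $f\in\F(D)$ has the form
$f=g_0+\sum_ig_i(x_i,x_{\pa(i)})$, with $g_0$ constant and
$\sum_{x_i}g_i(x_i,x_{\pa(i)})=0$.

Fix $i$ and $x_{\pa(i)}$. As a function of $x_i$, $g_i$ either vanishes or
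takes both signs. In both cases there is a strictly positive distribution
$\Pp(\cdot\mid x_{\pa(i)},-1)$ under which $e^{g_i}$ has mean $1$. Multiplying
it by $e^{g_i}$ defines $\Pp(\cdot\mid x_{\pa(i)},+1)$. With prior log-odds
$g_0$ we obtain a BAN classifier whose discrimination function is $f$. The
lower bound follows from Theorem~\ref{theo:main} and
Equation~\eqref{eq:cover}.

Conversely, every BAN discrimination function lies in
$\sum_i\F_{\{i\}\cup\pa(i)}$. The dimension of this space is at least $p$ and
at most $\sum_iq_i|\X_{\pa(i)}|\le pq/(q-1)$, which gives the upper bound. If
there are no $V$-structures, every nonempty subset of $\{i\}\cup\pa(i)$
consists of its last node in a topological order and some parents of that
node. The space then equals $\F(D)$.
\end{proof}

\subsection{Application to Polynomial Threshold Functions}

In $\Z_2^n$ every orbit is a single point. For binary predictors,
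Theorem~\ref{theo:main} therefore needs no hierarchical structure.

\begin{corollary}
Take any $d$ distinct multilinear monomials on $\{-1,+1\}^n$, and let $k$ be
the dimension of the affine span of their exponent vectors over $\Z_2$. The
number of Boolean functions that are the sign of a nowhere vanishing linear
combination of these monomials lies between $(c2^k/d)^d$ and $(e2^k/d)^d$.
\end{corollary}

\begin{proof}
Multiplying all the monomials by one of them does not change the count, so we
may assume that one of them is $1$. Choose $k$ monomials $y_1,\dots,y_k$ whose
exponent vectors form a basis of the span. The map
$x\mapsto(y_1(x),\dots,y_k(x))$ is onto $\{-1,+1\}^k$. Our monomials are
distinct monomials in $y_1,\dots,y_k$, and their new exponent vectors form a
rational frequency set in $\Z_2^k$. Now apply Theorem~\ref{theo:main}.
\end{proof}

\section{Conclusions and Future Work}
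\label{sec:conclusions}

We have shown that the number of decision functions of Markov classifiers
depends on the graph only through the dimension $d$, up to a constant factor
per parameter. Whatever the conditional independences are, each parameter
carries $\log_2(N/d)+O(1)$ bits about the decision function.

Two questions remain open. First, the constant $c$ that our proof gives is
extremely small, so the lower bound is of no numerical use for small networks.
Example~\ref{exp:gap} shows that the best constant is at most $1$, and we do
not know its value. Second, for BAN classifiers with $V$-structures,
Corollary~\ref{cor:ban} leaves a factor of up to $q/(q-1)$ in the leading term
of the logarithm. Closing this gap would call for a version of
Lemma~\ref{lem:count} for families of discrimination functions that are not
linear spaces.

\end{document}
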